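\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{On the free energy of dense networks of grid and place cells:\\ one chart at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hebbian couplings of order $p$ are expected to let $N$ binary neurons store a number of spatial charts of order $N^{p-1}$. For the dense Battaglia--Treves model of grid and place cells, this conclusion rests on a formula for the replica-symmetric free energy due to Barra, Centonze, Marra Solazzo and Tantari. Their proof approximates the crosstalk among charts by a Gaussian surrogate, introduces auxiliary variables and interpolates in both the neurons and these variables.
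\newline
Here we give a short proof of the formula and of its self-consistency equations, for every even $p\ge4$ and every dimension, load, temperature and inhibition. Like the original statement, it assumes replica symmetry and the retrieval of a single chart. We replace the other charts, one at a time, by small one-body fields. A second-order Taylor expansion evaluates each replacement, and the sum telescopes to the formula. The crosstalk is never approximated by a Gaussian interaction, and all errors are bounded.
\end{abstract}

\section{Introduction}

Place cells fire when an animal visits particular locations, and one population of cells serves many environments. Battaglia and Treves \cite{BT} modelled this by an attractor network in which each neuron has a position in each of $K$ charts; see \cite{CTAB} for a treatment by interpolation. With pairwise couplings, the number of retrievable charts is proportional to the number $N$ of neurons. Couplings of order $p$ raise the capacity of the Hopfield model to the order of $N^{p-1}$ \cite{Gardner}, and Barra, Centonze, Marra Solazzo and Tantari \cite{BCMT} brought them to spatial memory. Their main result \cite[Theorem 2]{BCMT} gives the replica-symmetric free energy of the resulting dense network, together with the equations from which its phase diagram is drawn.

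Their proof first approximates the crosstalk of each non-retrieved chart by the square of a form with Gaussian coefficients. A Hubbard--Stratonovich transformation then introduces one variable per chart and two further overlaps. Six constants are tuned in an interpolation, and the extra overlaps are finally rescaled and eliminated. A second derivation in \cite{BCMT} uses the replica trick. For dense Hopfield networks a shorter route is in use \cite{Unsup,Biased}: one invokes the central limit theorem to turn the crosstalk into a Gaussian spin glass, and then applies Guerra's interpolation \cite{Guerra}. The first of these two steps needs a proof of its own, because the Hebbian couplings are dependent and a single chart can carry an extensive energy.

Our observation is that the argument needed for the first step makes the second unnecessary. A non-retrieved chart has energy of order $N^{1-p/2}$, so its effect on the free energy is read off from its covariance. It can therefore be exchanged directly for a one-body field. The two covariances do not agree, but their difference is, up to fluctuations of the overlap, exactly the polynomial term of the replica-symmetric formula.

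The ingredients have precedents. Replacing independent terms one by one is Lindeberg's method, applied to spin glasses in \cite{Chatterjee}. Sum rules whose remainder is a fluctuation of the overlap are due to Guerra \cite{Guerra}, and stepwise exchanges of interactions for fields occur in \cite{FL,BM}. The second-order expansion in a single pattern underlies the replica computations of \cite{Gardner,BCMT}. Bovier and Niederhauser \cite{BN} controlled it rigorously for the $p$-spin Hopfield model under an upper bound on $\beta$. Our exponential estimate adapts their inequality (3.4), with a cutoff in place of that bound. Cutoffs also separate retrieved from non-retrieved patterns in the recent solution of the pairwise Hopfield model \cite{Hopfield}.

Section \ref{sec:model} states the theorem, and Appendices Zero and One contain its entire proof. The last two appendices are complements, not used in that proof. They show that the formula depends neither on our choice of interpolation nor on the way the retrieved chart is written.

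\section{The model: from the charts to the free energy}\label{sec:model}

\subsection{The network and its order parameters}

Fix an even $p\ge4$, a dimension $d\ge1$, a load $\alpha>0$, an inverse temperature $\beta>0$ and an inhibition strength $\lambda\in\mathbb R$. The network has neurons $s\in\{0,1\}^N$ and stores $K=\lfloor 2\alpha d^{p/2}N^{p-1}/p!\rfloor$ charts. The positions $\eta_i^\mu$, for $i\le N$ and $\mu\le K$, are independent and uniform on the unit sphere of $\mathbb R^d$. The order parameters are the population vector in the first chart, the mean activity and the overlap of two replicas:
\[
x=\frac1N\sum_i\eta_i^1s_i,\qquad m=\frac1N\sum_i s_i,\qquad q_{ab}=\frac1N\sum_i s_i^as_i^b .
\]
Note that $q_{11}=m$.

\begin{definition}[Dense Battaglia--Treves network]
Put $U=U(x,m)=\beta\|x\|^p-\beta(\lambda-1)m^p$ and
\[
S_\mu(s)=\frac{p!}{N^p}\sum_{i_1<\dots<i_p}(\eta^\mu_{i_1}\cdot\eta^\mu_{i_2})\cdots(\eta^\mu_{i_{p-1}}\cdot\eta^\mu_{i_p})\,s_{i_1}\cdots s_{i_p}\ \in[-1,1].
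\]
The Hamiltonian, the partition function and the quenched free energy are given by
\begin{equation}\label{eq:H}
-\beta H_N=NU+\beta N\sum_{\mu=2}^KS_\mu,\qquad Z_N=\sum_se^{-\beta H_N(s)},\qquad \A_N=\frac1N\E\ln Z_N .
\end{equation}
We write $\omega$ for the Boltzmann--Gibbs measure.
\end{definition}

In \eqref{eq:H} signal and noise are already separated, as in both derivations of \cite{BCMT}, where $S_1$ is identified with $\|x\|^p$. Appendix Three justifies that identification.\footnote{The noise terms must be summed over distinct indices, as in the first line of the definition in \cite{BCMT}. If every $S_\mu$ were replaced by an unrestricted sum, the configuration $s=(1,\dots,1)$ alone would give $\A_N\ge\beta KN^{-p/2}-O(1)\to\infty$.}

Take trial values $\bar x\in\mathbb R^d$, with $\|\bar x\|\le1$, and $\bar m,\bar q_1,\bar q_2\in[0,1]$. With $\eta$ uniform on the sphere and $z$ an independent standard Gaussian, define
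\begin{align}
h&=p\|\bar x\|^{p-2}\,\bar x\cdot\eta-p(\lambda-1)\bar m^{p-1}+\alpha\beta p\,(\bar q_1^{p-1}-\bar q_2^{p-1})+\sqrt{2\alpha p\,\bar q_2^{p-1}}\;z,\label{eq:h}\\
\A_{\rm RS}&=(1-p)\Big[\beta\|\bar x\|^p-\beta(\lambda-1)\bar m^p+\alpha\beta^2(\bar q_1^p-\bar q_2^p)\Big]+\E\ln\big(1+e^{\beta h}\big).\label{eq:ARS}
\end{align}
We abbreviate \eqref{eq:h} as $\beta h=a\cdot\eta+b+cz$, which defines $a\in\mathbb R^d$, $b\in\mathbb R$ and $c\ge0$.

\subsection{The two assumptions and the theorem}

The theorem of \cite{BCMT} rests on two assumptions. The first, made there in words, is that no chart other than the first is retrieved. We ask only that this event is not exponentially unlikely. Fix $\delta=(40ep\beta)^{-p/(p-2)}$.

\begin{assumption}[Single retrieval]\label{as:one}
The set $\Omega=\{s:S_\mu(s)\le\delta\text{ for all }\mu\ge2\}$ satisfies $N^{-1}\E\ln\omega(\Omega)\to0$.
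\end{assumption}

The second is replica symmetry, which \cite{BCMT} applies along its interpolation. Our interpolation is the following.

\begin{definition}[Interpolating networks]
Let $n=K-1$ and $\eps^2=N/n$, and let $J_i^\mu$ be standard Gaussians, independent of each other and of the charts. For $2\le\mu\le K$ put
\[
u_\mu=\beta N\min(S_\mu,\delta),\qquad g_\mu=\eps^2U+u_\mu,\qquad \ell_\mu=\eps^2(a\cdot x+bm)+\frac c{\sqrt n}\sum_iJ_i^\mu s_i .
\]
For $2\le k\le K$, let $\omega_k$ be the probability measure proportional to $e^{G_k}$, where
\[
G_k=\sum_{2\le\mu<k}g_\mu+\sum_{k<\mu\le K}\ell_\mu ,
\]
and write $\avg{\cdot}_k=\E\,\omega_k^{\otimes2}(\cdot)$.
\end{definition}

Thus $g_\mu$ is one chart together with its share of the signal, while $\ell_\mu$ is a share of the field $\beta h$.

\begin{assumption}[Replica symmetry]\label{as:RS}
The values $\bar x,\bar m,\bar q_1,\bar q_2$ are such that, for each $t\in[0,1)$ and $k=2+\lfloor tn\rfloor$,
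\[
\avg{\|x-\bar x\|^2+(m-\bar m)^2+(q_{11}-\bar q_1)^2+(q_{12}-\bar q_2)^2}_k\longrightarrow0\qquad(N\to\infty).
\]
\end{assumption}

\begin{theorem}\label{thm}
Under Assumptions \ref{as:one} and \ref{as:RS}, $\lim_{N\to\infty}\A_N=\A_{\rm RS}$. Moreover, with $\sigma(w)=1/(1+e^{-w})$,
\begin{equation}\label{eq:self}
\|\bar x\|^2=\E\big[(\bar x\cdot\eta)\,\sigma(\beta h)\big],\qquad \bar m=\bar q_1=\E\,\sigma(\beta h),\qquad \bar q_2=\E\,\sigma^2(\beta h).
\end{equation}
In the region $\bar m,\bar q_1,\bar q_2>0$, these equations are the stationarity conditions of $\A_{\rm RS}$. (For $\lambda=1$ the variable $\bar m$ does not occur in $\A_{\rm RS}$, and one sets $\bar m=\bar q_1$.)
\end{theorem}

\begin{remark}
The definition of replica symmetry in \cite{BCMT} mentions only $\|x\|$, but the proof of Proposition 1 there uses the concentration of each component of $x$ all along the interpolation. Assumption \ref{as:RS} is that requirement for our interpolating measures, which are not those of \cite{BCMT}. Appendix Two obtains the same formula with no assumption on any interpolation, and with concentration of $\|x\|$ only.
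\end{remark}

\section{Conclusions}

The replica-symmetric free energy of the dense Battaglia--Treves network is determined by the covariance of one chart. This also explains the supra-linear load: each chart contributes an amount of order $N^{2-p}$ to $\E\ln Z_N$, so that about $N^{p-1}$ charts are needed to compete with an extensive signal. Density is what makes the proof short, since for $p=2$ a chart has energy of order one and no Taylor expansion is available.

The sum rule of Appendix One holds without any assumption. As in \cite{BCMT}, we do not determine for which $(\alpha,\beta,\lambda)$ the two assumptions are true, and replica symmetry is expected to fail at low enough temperature.

\appendix

\section*{Appendix Zero: Statistics of a single chart}

We write $\|\cdot\|_r$ for the norm in $L^r(\E)$. Error terms are uniform in the configurations and in the chart indices. Since $\eps\asymp N^{1-p/2}$ and $p\ge4$, we have $\eps=O(1/N)$, and hence $\eps^3=O(1/n)$.

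\begin{definition}[Weak terms]
A random function $g$ of the configuration is \emph{weak} if $\E e^{5g(s)}=O(1)$ and $\|g(s)\|_r=O(\eps)$ for every fixed $r<\infty$.
\end{definition}

\begin{lemma}\label{lem:taylor}
If $g$ is weak, then, uniformly over non-random probability measures $\rho$ on the configurations,
\begin{equation}\label{eq:taylor}
\E\ln\rho(e^g)=\E\Big[\rho(g)+\tfrac12\rho(g^2)-\tfrac12\rho(g)^2\Big]+O(\eps^3).
\end{equation}
\end{lemma}

\begin{proof}
Put $y=\rho(e^g)-1$ and $L=\ln(1+y)$. Since $|e^g-1-g-g^2/2|\le|g|^3(1+e^g)$, the inequalities of H\"older and Minkowski give
\[
y=\rho(g)+\tfrac12\rho(g^2)+O(\eps^3)\quad\text{in }L^3 .
\]
In particular $\|y\|_3=O(\eps)$ and $\E y^2=\E\rho(g)^2+O(\eps^3)$. By Jensen's inequality $\rho(g)\le L\le y$, so $\|L\|_3=O(\eps)$ too. Finally,
\[
\big|L-y+\tfrac12y^2\big|=\Big|\int_0^L(e^w-1)^2\,\mathrm dw\Big|\le|L|\,y^2,
\]
and the right-hand side has expectation $O(\eps^3)$.
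\end{proof}

We next use Bonami's inequality \cite[Theorem 9.21]{OD}: a polynomial $P$ of degree at most $p$ in independent uniform signs satisfies $\|P\|_r\le(r-1)^{p/2}\|P\|_2$ for $r\ge2$.

\begin{lemma}\label{lem:chart}
Each $u_\mu$ is weak, and
\[
\E u_\mu(s)=o(1/n),\qquad \E u_\mu(s^1)u_\mu(s^2)=2\alpha\beta^2\eps^2q_{12}^p+O(1/n).
\]
\end{lemma}

\begin{proof}
Let $Y=N^{p/2}S_\mu(s)$. Multiplying the $\eta_i^\mu$ by independent uniform signs preserves their law. Given the positions, $Y$ then becomes a multilinear polynomial in the signs whose squared coefficients sum to at most $p!$. Hence $\|Y\|_r\le\sqrt{p!}\,r^{p/2}$ for $r\ge2$, which gives $\|u_\mu\|_r=O(\eps)$. It also gives $\E|Y|^{2j/p}\le\|Y\|_{2j}^{2j/p}\le(2ep)^jj!$ for integers $j\ge1$. Summing the exponential series, and using $|S_\mu|\le1$ and $\min(S_\mu,\delta)\le\delta^{1-2/p}|S_\mu|^{2/p}$, we get
\begin{equation}\label{eq:exp}
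\E\exp\frac{|Y|^{2/p}}{4ep}\le2,\qquad -\beta|Y|^{2/p}\le u_\mu\le\frac{|Y|^{2/p}}{40ep}.
\end{equation}
Thus $u_\mu$ is weak.

The cutoff does not affect the claimed moments, because $0\le\beta NS_\mu-u_\mu\le\beta N|S_\mu|^3/\delta^2$, which is $O(N^{1-3p/2})=o(1/n)$ in every $L^r$. By the symmetry under signs, the summands of $S_\mu$ are centred and mutually orthogonal. Since $\E(\eta_i^\mu\cdot\eta_j^\mu)^2=1/d$ for $i\ne j$,
\[
\beta^2N^2\,\E S_\mu(s^1)S_\mu(s^2)=\frac{\beta^2(p!)^2}{d^{p/2}N^{2p-2}}\binom{Nq_{12}}p=2\alpha\beta^2\eps^2\big(q_{12}^p+O(1/N)\big).\qedhere
\]
\end{proof}

\section*{Appendix One: Replacing the charts by one-body fields}

Let $\widehat Z_N=\sum_s\exp(NU+\sum_{\mu\ge2}u_\mu)$ and $\widehat\A_N=N^{-1}\E\ln\widehat Z_N$. For vectors or numbers in the unit ball, put
\[
D(y,\bar y)=\|y\|^p-\|\bar y\|^p-p\|\bar y\|^{p-2}\,\bar y\cdot(y-\bar y)=O(\|y-\bar y\|^2).
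\]

\begin{proposition}[Sum rule]\label{prop:sum}
For all trial values, and without either assumption,
\[
\widehat\A_N=\A_{\rm RS}+\frac1n\sum_{k=2}^K\avg R_k+O(1/N),
\]
where $R=\beta D(x,\bar x)-\beta(\lambda-1)D(m,\bar m)+\alpha\beta^2\big[D(q_{11},\bar q_1)-D(q_{12},\bar q_2)\big]$.
\end{proposition}

\begin{proof}
The sum of all the $g_\mu$ is the exponent in $\widehat Z_N$. The sum of all the $\ell_\mu$ is $\sum_i(a\cdot\eta_i^1+b+cz_i)s_i$, where the $z_i=n^{-1/2}\sum_\mu J_i^\mu$ are standard Gaussians. Since $G_k+g_k=G_{k+1}+\ell_{k+1}$, telescoping gives
\begin{equation}\label{eq:tele}
\widehat\A_N-\E\ln(1+e^{\beta h})=\frac1N\sum_{k=2}^K\E\big[\ln\omega_k(e^{g_k})-\ln\omega_k(e^{\ell_k})\big].
\end{equation}
Condition on everything except $\eta^k$ and $J^k$. This fixes $\omega_k$ and the function $x$. The term $g_k$ is weak by Lemma \ref{lem:chart}. So is $\ell_k$, which is Gaussian with mean $O(\eps^2)$ and covariance $c^2\eps^2q_{12}$. The two lemmas therefore give
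\begin{align*}
\E\ln\omega_k(e^{g_k})&=\eps^2\avg{U+\alpha\beta^2(q_{11}^p-q_{12}^p)}_k+O(1/n),\\
\E\ln\omega_k(e^{\ell_k})&=\eps^2\avg{a\cdot x+bm+\tfrac12c^2(q_{11}-q_{12})}_k+O(1/n).
\end{align*}
By \eqref{eq:h} and $q_{11}=m$, the quantity in the second bracket equals
\[
\beta p\|\bar x\|^{p-2}\bar x\cdot x-\beta(\lambda-1)p\,\bar m^{p-1}m+\alpha\beta^2p\,\big(\bar q_1^{p-1}q_{11}-\bar q_2^{p-1}q_{12}\big).
\]
Each order parameter $y$ thus enters the difference of the two brackets through
\[
\|y\|^p-p\|\bar y\|^{p-2}\bar y\cdot y=(1-p)\|\bar y\|^p+D(y,\bar y).
\]
Insert this in \eqref{eq:tele} and use $\eps^2/N=1/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
We have $Z_N\,\omega(\Omega)\le\widehat Z_N\le Z_N$, so Assumption \ref{as:one} gives $\A_N-\widehat\A_N\to0$. The remainder in the sum rule is $\int_0^1\avg R_{2+\lfloor tn\rfloor}\,\mathrm dt$, which tends to zero by Assumption \ref{as:RS} and bounded convergence. Hence $\A_N\to\A_{\rm RS}$.

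Put $X=\E[\eta\,\sigma(\beta h)]$, $M=\E\sigma(\beta h)$ and $Q=\E\sigma^2(\beta h)$. The measure $\omega_2$ is a product measure, in which neuron $i$ feels the field $(1-\frac1n)(a\cdot\eta_i^1+b)$ plus an independent centred Gaussian of variance $(1-\frac1n)c^2$. Therefore $\avg x_2\to X$, $\avg m_2=\avg{q_{11}}_2\to M$ and $\avg{q_{12}}_2\to Q$. Assumption \ref{as:RS} at $t=0$ now yields
\[
\bar x=X,\qquad \bar m=\bar q_1=M,\qquad \bar q_2=Q .
\]
This is equivalent to \eqref{eq:self}, because $X$ is a multiple of $\bar x$ by symmetry.

For stationarity, use $\E[z\,\sigma(\beta h)]=c(M-Q)$ to write the differential of $\E\ln(1+e^{\beta h})$ as $X\cdot\mathrm da+M\,\mathrm db+\frac12(M-Q)\,\mathrm d(c^2)$. Adding the differential of the polynomial part of \eqref{eq:ARS} gives
\[
\mathrm d\A_{\rm RS}=(X-\bar x)\cdot\mathrm da-\beta p(\lambda-1)(M-\bar m)\,\mathrm d(\bar m^{p-1})
+\alpha\beta^2p\big[(M-\bar q_1)\,\mathrm d(\bar q_1^{p-1})-(Q-\bar q_2)\,\mathrm d(\bar q_2^{p-1})\big].
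\]
The map $\bar x\mapsto a$ has invertible differential for $\bar x\ne0$, and at $\bar x=0$ the equation $X=\bar x$ holds automatically. The last assertion follows.
\end{proof}

\section*{Appendix Two: Replica symmetry without an interpolation}

Let $\widehat\omega$ be the Boltzmann--Gibbs measure of $\widehat Z_N$, which describes the network with the non-retrieved charts cut off. Conditioned on $\Omega$ it coincides with $\omega$, and $\widehat\omega(\Omega)\ge\omega(\Omega)$. In particular, when $\E\omega(\Omega)\to1$, concentration means the same thing for both measures. We show that replica symmetry is needed only for $\widehat\omega$. To this end we apply the same replacement to the addition of one neuron, following the cavity schemes of \cite{PST,ASS}.

\begin{proposition}
Suppose that, under $\E\,\widehat\omega^{\otimes2}$, the variables $\|x\|$, $m$ and $q_{12}$ converge in probability to $\|\bar x\|$, $\bar m=\bar q_1$ and $\bar q_2$. Then $\widehat\A_N\to\A_{\rm RS}$. Under Assumption \ref{as:one}, also $\A_N\to\A_{\rm RS}$.
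\end{proposition}

\begin{proof}
By Ces\`aro's theorem it suffices to show that $\E\ln(\widehat Z_{N+1}/\widehat Z_N)\to\A_{\rm RS}$. Call the new neuron $\tau$. Primes refer to the larger network, and unprimed order parameters involve only the first $N$ neurons. With $b_0=\alpha\beta^2p(\bar q_1^{p-1}-\bar q_2^{p-1})$ and new independent standard Gaussians $J^\mu$, put
\[
v_\mu=u_\mu+\tau\Big(\frac{b_0}n+\frac{cJ^\mu}{\sqrt n}\Big)\quad(2\le\mu\le K),\qquad v_\mu=0\quad(K<\mu\le K').
\]
Let $\nu$ and $\widetilde Z$ be the measure and the partition function with exponent $(N+1)U'+\sum_\mu v_\mu$. Let $\nu_k$ be the measure with exponent $(N+1)U'+\sum_{\mu<k}u'_\mu+\sum_{\mu>k}v_\mu$.

\emph{Step 1: from $\widehat Z_N$ to $\widetilde Z$.} Write $\eta=\eta^1_{N+1}$ and $z=n^{-1/2}\sum_\mu J^\mu$. As $U$ is homogeneous of degree $p$, we have $(N+1)U'=NU+(1-p)U+\tau\nabla U\cdot(\eta,1)+O(1/N)$. Summing over $\tau$ gives
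\[
\ln(\widetilde Z/\widehat Z_N)=\ln\widehat\omega(e^\psi)+O(1/N),\qquad \psi(x,m)=(1-p)U+\ln\big(1+e^{\nabla U\cdot(\eta,1)+b_0+cz}\big).
\]
The function $\psi$ is Lipschitz in $(x,m)$, uniformly in $\eta$ and $z$. If $w$ and $C$ are the mean and the covariance matrix of $s$ under $\widehat\omega$, the Cauchy--Schwarz inequality gives
\[
\big[\widehat\omega(\|x-\widehat\omega(x)\|^2)\big]^2\le\frac1{N^2}\sum_{i,j}C_{ij}^2\le\frac1{N^2}\Big(\sum_{i,j}C_{ij}^2+2\,w\cdot Cw\Big)=\operatorname{Var}_{\widehat\omega^{\otimes2}}(q_{12}),
\]
which tends to zero in mean. We may therefore replace $(x,m)$ in $\psi$ by $(\widehat\omega(x),\bar m)$. The norm of $\widehat\omega(x)$ tends to $\|\bar x\|$ in probability, and its direction is irrelevant because $\eta$ is uniform and independent of $\widehat\omega$. Hence
\begin{equation}\label{eq:step1}
\E\ln(\widetilde Z/\widehat Z_N)\to(1-p)U(\bar x,\bar m)+\E\ln(1+e^{\beta h}).
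\end{equation}

\emph{Step 2: from $\widetilde Z$ to $\widehat Z_{N+1}$.} Carry the proof of Lemma \ref{lem:taylor} one order further, with norms in $L^4$ and the identity $L-y+\frac12y^2-\frac13y^3=-\int_0^L(e^w-1)^3\,\mathrm dw$. The error in \eqref{eq:taylor} becomes $\frac16\E\rho\big((g-\rho(g))^3\big)+O(\eps^4)$. So for two weak terms that differ by $O(n^{-1/2})$ in $L^3$, the errors differ by
\begin{equation}\label{eq:close}
O(\eps^2n^{-1/2}+\eps^4)=o(1/n).
\end{equation}
For $k\le K$ we have, in every $L^r$,
\begin{equation}\label{eq:split}
u'_k=(1+1/N)^{1-p}u_k+\tau T_k+o(1/n),
\end{equation}
where $\tau T_k$ collects the summands of $\beta(N+1)S'_k$ that contain the new neuron. Being linear in $\eta^k_{N+1}$, the term $T_k$ is centred and uncorrelated with $v_k$. The computations of Lemma \ref{lem:chart}, now with $\binom{Nq_{12}}{p-1}$ summands, show that $\|T_k\|_3=O(n^{-1/2})$ and that $T_k$ has covariance $2\alpha\beta^2p\,q_{12}^{p-1}/n+o(1/n)$. Thus \eqref{eq:close} applies to $u'_k$ and $v_k$, and $\E[\ln\nu_k(e^{u'_k})-\ln\nu_k(e^{v_k})]$ equals
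\[
\frac{\alpha\beta^2}n\,\E\nu_k^{\otimes2}\Big((2-2p)(q_{11}^p-q_{12}^p)+p\,(q_{11}^{p-1}-\bar q_1^{p-1})\,\tau^1-p\,(q_{12}^{p-1}-\bar q_2^{p-1})\,\tau^1\tau^2\Big)+o(1/n),
\]
where $\tau^1,\tau^2$ are the two replicas of $\tau$. For $k>K$ the same difference is $\alpha\beta^2\eps^2\,\E\nu_k^{\otimes2}(q_{11}^p-q_{12}^p)+o(\eps^2)$, and $(K'-K)\eps^2\to p-1$. Provided the overlaps concentrate at $\bar q_1,\bar q_2$ under $\E\nu_k^{\otimes2}$, uniformly in $k$, telescoping gives
\[
\E\ln(\widehat Z_{N+1}/\widetilde Z)\to(1-p)\alpha\beta^2(\bar q_1^p-\bar q_2^p).
\]
Together with \eqref{eq:step1}, this is the claim.

\emph{Step 3: concentration passes to $\nu_k$.} It passes to $\nu$, because $\psi$ has bounded oscillation and so the law of $s$ under $\nu$ has bounded density with respect to $\widehat\omega$. Next, $\nu_k\propto e^\Delta\nu$ with $\Delta=\sum_{\mu<k}(u'_\mu-v_\mu)-v_k$. Multiplication by $e^{\theta\Delta}$ changes $v_\mu$ into $v_\mu+\theta(u'_\mu-v_\mu)$ for $\mu<k$, and $v_k$ into $(1-\theta)v_k$. By \eqref{eq:exp} and H\"older's inequality, these terms are weak for $\theta\in\{1,1+\kappa\}$, if the constant $\kappa>0$ is small enough.

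Make these changes one at a time. For $\mu<k$ with $\mu\le K$, \eqref{eq:split} shows that the mean and the covariance change by $O(1/n)$. By \eqref{eq:taylor} and \eqref{eq:close}, so does the expected logarithm of the partition function. Each of the other $O(\eps^{-2})$ changes contributes $O(\eps^2)$. Hence $\E\ln\nu(e^{\theta\Delta})=O(1)$, and
\[
\Lambda=\frac1{1+\kappa}\ln\nu(e^{(1+\kappa)\Delta})-\ln\nu(e^\Delta)\ \ge0
\]
has bounded mean, uniformly in $k$. For any set $\mathcal B$ of pairs of configurations, H\"older's inequality gives $\nu_k^{\otimes2}(\mathcal B)\le e^{2\Lambda}\,\nu^{\otimes2}(\mathcal B)^{\kappa/(1+\kappa)}$. So, for every $r>0$,
\[
\E\nu_k^{\otimes2}(\mathcal B)\le\E\Lambda/r+e^{2r}\big(\E\nu^{\otimes2}(\mathcal B)\big)^{\kappa/(1+\kappa)}.
\]
Take for $\mathcal B$ the event that an overlap deviates from its limit by a fixed amount, let $N\to\infty$, and then let $r\to\infty$.
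\end{proof}

\section*{Appendix Three: Ordered sums for the retrieved chart}

In \cite{BCMT} the Hamiltonian is first defined with sums over $i_1<\dots<i_p$ everywhere. For the inhibition this changes the energy by $O(1)$. For the signal it puts $S_1$ in place of $\|x\|^p$, and for $d\ge2$ these need not be close, since the product of scalar products is not symmetric in its indices. The free energies agree nevertheless. Theorem \ref{thm} therefore holds for that Hamiltonian too, with Assumption \ref{as:one} read for its Boltzmann--Gibbs measure.

\begin{proposition}
Let $Z[W]$ and $F[W]$ denote $\widehat Z_N$ and $\widehat\A_N$ with a function $W$ of $s$ and $\eta^1$ in place of $\|x\|^p$. Then $F[S_1]-\widehat\A_N\to0$.
\end{proposition}

\begin{proof}
Let $S_\mu^\pi$ be $S_\mu$ computed with the neurons listed in the order given by a permutation $\pi$. Reordering all the charts by $\pi$ is a relabelling, so it leaves $F[S_1]$ unchanged. The moments in Lemma \ref{lem:chart} do not depend on the order. By Lemma \ref{lem:taylor}, restoring the original order in the charts $\mu\ge2$, one at a time, gives $F[S_1^\pi]=F[S_1]+O(1/N)$ uniformly in $\pi$. The average of $S_1^\pi$ over $\pi$ is the expansion of $\|x\|^p$ without the terms with repeated indices, so it equals $\|x\|^p+O(1/N)$. As $F$ is convex, $\widehat\A_N\le F[S_1]+O(1/N)$.

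Conversely, divide the neurons into $B$ consecutive blocks of size at most $\lceil N/B\rceil$, and let $y_l$ be the contribution of block $l$ to $x$. The $p$-tuples with two indices in one block contribute $O(1/B)$ to $S_1$. The others contribute
\[
p!\sum_{l_1<\dots<l_p}(y_{l_1}\cdot y_{l_2})\cdots(y_{l_{p-1}}\cdot y_{l_p})\le\Big(\sum_l\|y_l\|\Big)^p=\max_VW_V,\qquad W_V=\Big\|\sum_lV_ly_l\Big\|^p,
\]
where $V=(V_1,\dots,V_B)$ ranges over $B$-tuples of orthogonal matrices. At a further cost $O(1/B)$, we restrict $V$ to a finite net $\mathcal N$ that does not depend on $N$. Then
\[
\ln Z[S_1]\le\max_{V\in\mathcal N}\ln Z[W_V]+\ln|\mathcal N|+O(N/B).
\]
Condition on the charts $\mu\ge2$. By rotation invariance, each $\ln Z[W_V]$ has the law of $\ln\widehat Z_N$. It changes by at most $2\beta p$ when one $\eta_i^1$ is changed. By the Efron--Stein inequality \cite[Theorem 3.1]{BLM}, a function of $N$ independent variables with this property has variance at most $2\beta^2p^2N$. The expected maximum therefore exceeds the common mean by $O(\sqrt{|\mathcal N|N})$. Hence $\limsup_N(F[S_1]-\widehat\A_N)\le O(1/B)$, and $B$ is arbitrary.
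\end{proof}

\end{document}
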